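\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{auxlemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}

\title{A Short Proof of the Standout Rule for Ranked Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A user pays to inspect the items on a ranked page and learns how good the page is as she goes. \citet{ma2026} proved that she should read from the top and quit once her best find leads her estimate of page quality by a margin fixed in advance for each depth. We give a shorter proof of both halves of this result. The expected gain from continuing is a supremum of convex functions of the lead, taken over search plans that involve neither the lead nor the rank-specific means. Convexity and a two-sided bound give the threshold. Monotonicity of the same expression gives the order of inspection. No regularity property has to be carried through the Bellman recursion, and the argument also shows that skipping an item is strictly suboptimal.
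\end{abstract}

\section{Introduction}

Someone reading a page of search results keeps making two choices: which result to look at next, and whether to look at any. If the results were independent, a reservation value for each would settle both. Results returned for one query, however, tend to be good or bad together. A promising result improves what the user holds, which argues for stopping. It also improves her opinion of the unread results, which argues for going on.

The main theorem of \citet{ma2026} resolves this tension in a Gaussian model. The user loses nothing by inspecting in rank order (Lemma~2 there). She stops exactly when her \emph{lead}, the best relevance found minus the posterior mean of page quality, reaches a deterministic threshold for the current depth (Proposition~4 there). Ma calls this the \emph{standout} rule.

The original proof studies a value function of the best find and the posterior mean. The order of inspection takes a Lipschitz estimate, a coupling of two successive draws, and an induction. The threshold takes nine further steps, among them separate backward inductions for continuity, for the Lipschitz property, for monotonicity in the posterior mean, and for translation equivariance. There are six inductions in all.

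Our proof keeps one of them and replaces the other five with a formula. Describe the rest of a search by how it reacts to forecast errors. The law of these errors is symmetric across items and depends on the past only through the number of inspections. We can therefore hold a search plan fixed while changing the lead or exchanging one remaining item for another. The gain from continuing is then visibly convex in the lead and higher when the remaining items are better. The first property leads to the threshold, and the two together lead to the order. The argument proper, in Appendices~\ref{app:gain}--\ref{app:main}, takes about a page.

Section~\ref{sec:setup} recalls the model. Section~\ref{sec:rule} states the formula and the theorem. Appendix~\ref{app:proofs} proves every statement, including the routine preliminaries, without using any result of \citet{ma2026}.

\subsection*{Related Literature}

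The closest work is \citet{ma2026}, which supplies the model, the theorem, and the terminology. Lemmas~\ref{lem:predictive} and~\ref{lem:posterior} below are standard Gaussian calculations that have counterparts there. We also retain two devices from that paper's proofs. One is to bound the gain from search by revealing all remaining items for free. The other is to compare two first inspections, inside an induction, by splitting each value into a forced continuation and an option to stop. The difference is that Ma forces the second item of the pair and compares the two orders draw by draw, whereas we force only \emph{some} further inspection. The option to stop then becomes the negative part of the function that defines the threshold, so it needs no estimate of its own.

Interchange arguments for search order go back to \citet{weitzman1979}, whose one-box gain $\E(X-l)^+-c$ is the single-item case of our formula. \citet{choi2026} develops the comparison of forced and optional second inspections into a general pairwise-regret method and uses it to reprove Weitzman's theorem. Obtaining convexity in a fallback payoff from a supremum over policies is also a known idea, familiar from the retirement formulation of bandit problems in \citet{whittle1980}.

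Search from a normal distribution with unknown mean was studied by \citet{degroot1968}, and measuring offers from the posterior mean is a customary step in that problem. \citet{baucells2025} allow the variance to be unknown as well. In both papers the draws are identically distributed, so there is no order to choose. Another line of work obtains one-step stopping rules when the gain from a single inspection can never rise \citep{rosenfield1981,lehrer2026,choi2026}. That condition fails here, because an item that beats its forecast but not the current best can make the remaining items more attractive.

\subsection*{Research Limitation}

Our contribution is a proof, and the only addition to the statement is that rank order is strictly best. We take the model as given and do not revisit the depth distribution or the estimator that Ma builds on the theorem. We also make no claim that the optimal margin $\kappa_t^\star$ decreases with depth. Ma examines this numerically, and it is not part of the theorem.

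\section{Basic Setup}\label{sec:setup}

A page holds $N$ items with hidden relevances $x_i$. They are sorted by decreasing scores $z_i=x_i+e_i$, which the user does not see, and we label them by rank. She may inspect items one at a time in any order, paying $c>0$ to learn each relevance. She also has an outside option worth $x_b\in\R$.

A \emph{history} $H$ lists the ranks inspected so far and the relevances they revealed. Write $\I$ for the set of inspected ranks, $\U$ for the remaining ranks, $t=|\I|$ for the depth, and $M=\max(\{x_b\}\cup\{x_i:i\in\I\})$ for the best find. We attach the subscript $t$ to these objects when following a search through time. A \emph{policy} is a measurable rule that, at each history, either stops or names a rank in $\U$. If it stops at depth $T$, the payoff is $M_T-cT$. The user seeks the policy with the highest expected payoff.

\subsection*{The Parametric Specification}

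The following are the two assumptions under which Ma proves the theorem.

\begin{assumption}[Gaussian Specification]\label{assn:gaussian}
Page quality is $\mu\sim\N(m_0,v_0)$ with $v_0>0$. Given $\mu$, and before sorting, the variables $x_i\sim\N(\mu,\sigma_x^2)$ and $e_i\sim\N(0,\sigma_e^2)$ are all independent. Both variances are known and positive.
\end{assumption}

Put $\sigma_z^2:=\sigma_x^2+\sigma_e^2$, $\rho:=\sigma_x^2/\sigma_z^2$, and $q_i:=\Phi^{-1}(1-i/(N+1))$, where $\Phi$ is the standard normal distribution function.

\begin{assumption}[Rank-to-Quantile Reduction]\label{assn:quantile}
Given $\mu$, the ranked relevances have the law obtained by conditioning on $z_i=\mu+\sigma_zq_i$ for every $i$.
\end{assumption}

Both assumptions are in force throughout. Define the \emph{rank-specific shifts} $\alpha_i:=\rho\sigma_zq_i$, which satisfy $\alpha_1>\cdots>\alpha_N$, and the residual variance $\sigma_\eta^2:=(1-\rho)\sigma_x^2>0$. We write $a^+:=\max\{a,0\}$, $a^-:=\max\{-a,0\}$, and $\U\setminus i$ for $\U\setminus\{i\}$.

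\section{Continuation Gain and Optimal Stopping Rule}\label{sec:rule}

The assumptions enter only through the following decomposition.

\begin{lemma}[Relevance by Rank]\label{lem:predictive}
We have $x_i=\mu+\alpha_i+\eta_i$, where the $\eta_i$ are iid $\N(0,\sigma_\eta^2)$ and independent of $\mu$.
\end{lemma}

\subsection*{Posterior Dynamics}

At a history of depth $t$, define
\[
v_t:=\Bigl(\frac1{v_0}+\frac{t}{\sigma_\eta^2}\Bigr)^{-1},
\qquad
m:=v_t\Bigl(\frac{m_0}{v_0}+\sum_{i\in\I}\frac{x_i-\alpha_i}{\sigma_\eta^2}\Bigr).
\]
The \emph{lead} is $L:=M-m$. The \emph{surprise} of a remaining item $i$ is its forecast error $\xi_i:=x_i-m-\alpha_i$.

\begin{lemma}[Posterior and Surprises]\label{lem:posterior}
Given a history of depth $t$, the posterior of $\mu$ is $\N(m,v_t)$. The surprises $(\xi_i)_{i\in\U}$ are jointly Gaussian with mean zero, variances $v_t+\sigma_\eta^2$, and pairwise covariances $v_t$. Inspecting item $i$ next changes the lead to
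\begin{equation}\label{eq:lead}
L^i=\max\{L,\alpha_i+\xi_i\}-\omega_{t+1}\xi_i,
\qquad \omega_{t+1}:=v_{t+1}/\sigma_\eta^2\in(0,1).
\end{equation}
\end{lemma}

Thus the law of the surprises does not involve the values already seen or the shifts, and it is unchanged when the remaining items are renamed.

\subsection*{Bellman Equation and Continuation Gain}

Let $H^i$ denote $H$ followed by an inspection of $i$. Set $V(H):=M$ when $\U$ is empty, and otherwise
\begin{equation}\label{eq:bellman}
Q_i(H):=-c+\E[V(H^i)\mid H],\qquad
C(H):=\max_{i\in\U}Q_i(H),\qquad
V(H):=\max\{M,C(H)\}.
\end{equation}
As usual, $V(H)$ is the highest expected payoff available from $H$, ignoring sunk costs, and $C(H)$ is the highest available if at least one more item must be inspected (Lemma~\ref{lem:dp}).

We now express $C$ without a recursion. Fix a nonempty set $\U$, and let $(\xi_i)_{i\in\U}$ have the law in Lemma~\ref{lem:posterior} with $t=N-|\U|$. A \emph{plan} on $\U$ is a measurable rule that uncovers one or more of these coordinates in sequence. It decides whether to go on, and where, from the coordinates it has already uncovered. Let $A\subseteq\U$ be the random nonempty set that it ends up uncovering, and define
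\begin{equation}\label{eq:gain}
\Delta_\U(l):=\sup_{\text{plans on }\U}\;
\E\Bigl[\Bigl(\max_{i\in A}(\alpha_i+\xi_i)-l\Bigr)^{+}-c\,|A|\Bigr],
\qquad l\in\R.
\end{equation}

\begin{lemma}[Continuation Gain]\label{lem:gain}
Let $\U$ be nonempty.
\begin{enumerate}
\item[(a)] At every history with remaining set $\U$, we have $C(H)-M=\Delta_\U(L)$.
\item[(b)] The function $\Delta_\U$ is continuous and strictly decreasing, with limit $+\infty$ as $l\to-\infty$ and limit $-c$ as $l\to+\infty$.
\item[(c)] If $i,j\in\U$ and $i<j$, then $\Delta_{\U\setminus i}\le\Delta_{\U\setminus j}$.
\end{enumerate}
\end{lemma}

Because a plan reacts to surprises, the set $A$ stays the same when we change $l$ or a shift. Each of these parameters appears in \eqref{eq:gain} only where it is written, and its effect can be read off the integrand.

\subsection*{Linear Traversal}

Parts (b) and (c) say that continuing is less attractive when the user holds more and when less is left. This is enough to determine the order.

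\begin{lemma}[Strict Rank-Order Dominance]\label{lem:order}
At every history with $\U$ nonempty, if $i=\min\U$, then $Q_i(H)>Q_j(H)$ for all $j\in\U\setminus i$. In particular, $C(H)=Q_i(H)$.
\end{lemma}

If the user were obliged to look twice, starting with $i$ would be at least as good as starting with $j$. After $j$ she would choose $i$, and she can collect the same pair in the other order. What remains is the option to quit after one look. That option is worth more after $i$, since she has taken the better item and left the worse one.

\subsection*{Optimal Stopping Rule}

The next statement contains both Lemma~2 and Proposition~4 of \citet{ma2026}.

\begin{proposition}[Standout Rule]\label{prop:main}
There are real numbers $\kappa_0^\star,\ldots,\kappa_{N-1}^\star$ with the following properties.
\begin{enumerate}
\item[(a)] Each $\kappa_t^\star$ is determined by $t$, $N$, $v_0$, $\sigma_\eta^2$, $c$, and $\alpha_{t+1},\ldots,\alpha_N$. In particular, it involves neither $m_t$ nor $x_b$.
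\item[(b)] After ranks $1,\ldots,t$ have been inspected, with $0\le t<N$, stopping is optimal exactly when
\begin{equation}\label{eq:standout}
M_t-m_t\ge\alpha_{t+1}+\kappa_t^\star.
\end{equation}
The user is indifferent only at equality.
\item[(c)] The policy that inspects in rank order until \eqref{eq:standout} holds or the page ends is optimal among all policies. Up to null events, it is the only optimal policy that stops when indifferent.
\end{enumerate}
\end{proposition}

The threshold in \eqref{eq:standout} is the zero of $\Delta_{\{t+1,\ldots,N\}}$. It is the lead at which the best plan for the rest of the page just pays for itself.

\section{Summary}

The standout rule follows from one expression for the gain from continuing. As a function of the lead, that gain is convex and falls to $-c$, so it crosses zero once. It is also smaller when the remaining items are worse, so the option to stop is most valuable after the best remaining item has been inspected. The first fact tells the user when to stop, and the second tells her to read from the top.

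\appendix
\numberwithin{equation}{section}

\section{Auxiliary Lemma and Proofs}\label{app:proofs}

We first record the textbook principle of optimality, which is also the starting point of the original proof.

\begin{auxlemma}[Principle of Optimality]\label{lem:dp}
Ignoring sunk costs, $V(H)$ is the maximum expected payoff from $H$, and $C(H)$ is the maximum over policies that inspect again. A policy is optimal if and only if, almost surely, each of its actions attains $V$ in \eqref{eq:bellman}.
\end{auxlemma}

\begin{proof}
The functions in \eqref{eq:bellman} are measurable and integrable, with $M\le V(H)\le\E[\max\{x_b,x_1,\ldots,x_N\}\mid H]$. Run any policy from $H=H_t$ until it stops at $T$. By \eqref{eq:bellman}, the process $V(H_s)-c(s-t)$ stopped at $T$ is a supermartingale, and $V(H_T)\ge M_T$. Hence $\E[M_T-c(T-t)\mid H]\le V(H)$, with equality exactly when every action almost surely attains $V$. Such a policy exists because there are finitely many actions. Applying this at each $H^i$ gives the claim about $C$.
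\end{proof}

\subsection{Proof of Lemma~\ref{lem:predictive}}

Before sorting, put $\eta_i:=x_i-\mu-\rho(z_i-\mu)$. Given $\mu$, the pairs $(\eta_i,z_i)$ are iid and jointly Gaussian. Each $\eta_i$ has mean zero and variance $\sigma_\eta^2$, and its covariance with $z_i$ is $\sigma_x^2-\rho\sigma_z^2=0$. So the $\eta_i$ are iid $\N(0,\sigma_\eta^2)$ given $\mu$ and all the scores. Setting $z_i=\mu+\sigma_zq_i$ gives $x_i=\mu+\alpha_i+\eta_i$.\qed

\subsection{Proof of Lemma~\ref{lem:posterior}}

A policy chooses ranks using only values it has already seen, so conditioning on $H$ amounts to conditioning on $(x_i)_{i\in\I}$. By Lemma~\ref{lem:predictive}, the posterior density of $\mu$ is proportional to
\[
\exp\Bigl(-\frac{(\mu-m_0)^2}{2v_0}-\sum_{i\in\I}\frac{(x_i-\alpha_i-\mu)^2}{2\sigma_\eta^2}\Bigr)
\;\propto\;\exp\Bigl(-\frac{(\mu-m)^2}{2v_t}\Bigr).
\]
The noises $(\eta_i)_{i\in\U}$ are independent of $\mu$ and the inspected values, so the surprises $\xi_i=(\mu-m)+\eta_i$ have the stated law. Inspecting $i$ changes the best find to $m+\max\{L,\alpha_i+\xi_i\}$. It changes the posterior mean to $v_{t+1}\bigl(m/v_t+(m+\xi_i)/\sigma_\eta^2\bigr)=m+\omega_{t+1}\xi_i$. Subtracting gives \eqref{eq:lead}.\qed

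\subsection{Proof of Lemma~\ref{lem:gain}}\label{app:gain}

\emph{Part (a).} Given $H$, observing $x_i$ is the same as observing $\xi_i$. The ways of continuing from $H$ with at least one inspection are therefore exactly the plans on $\U$. Relative to stopping now, a plan earns
\[
\Bigl(\max_{i\in A}x_i-M\Bigr)^+-c\,|A|
=\Bigl(\max_{i\in A}(\alpha_i+\xi_i)-L\Bigr)^+-c\,|A|.
\]
Take expectations using Lemma~\ref{lem:posterior} and maximize over plans using Lemma~\ref{lem:dp}.

\emph{Part (b).} The function $f:=\Delta_\U+c$ is a supremum of convex functions of $l$, so it is convex. Fix $k\in\U$. Uncovering only $k$ is a plan, and every plan has $|A|\ge1$. Hence
\[
\E(\alpha_k+\xi_k-l)^+\;\le\; f(l)\;\le\;\sum_{i\in\U}\E(\alpha_i+\xi_i-l)^+ .
\]
The left side is positive and at least $\alpha_k-l$. The right side is finite and tends to $0$ as $l\to+\infty$. This gives both limits. It also gives continuity, since a finite convex function on $\R$ is continuous. Finally, let $l<l'$. Since $f(l)>0$, some $l''>l'$ has $f(l'')<f(l)$, and convexity on $[l,l'']$ yields $f(l')<f(l)$.

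\emph{Part (c).} Renaming $j$ as $i$ turns plans on $\U\setminus i$ into plans on $\U\setminus j$ and preserves the law of the surprises. Its only effect on \eqref{eq:gain} is to replace $\alpha_j$ by the larger number $\alpha_i$, which cannot lower the integrand.\qed

\subsection{Proof of Lemma~\ref{lem:order}}\label{app:order}

We use induction on $|\U|$; there is nothing to prove when $|\U|=1$. Let $i=\min\U$ and $j\in\U\setminus i$, and condition all expectations on $H$. Since $V=C+(C-M)^-$, Lemma~\ref{lem:gain}(a) gives
\begin{equation}\label{eq:split}
Q_k(H)=-c+\E\bigl[C(H^k)\bigr]+\E\bigl[\Delta_{\U\setminus k}(L^k)^-\bigr],
\qquad k\in\{i,j\}.
\end{equation}

\emph{The first expectation weakly favors $i$.} The induction hypothesis gives $C(H^j)=Q_i(H^j)$. Inspecting $i$ and $j$ in either order leads to the same remaining set, best find, and posterior mean, and hence to the same value of $V$. Therefore
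\[
\E[C(H^j)]=\E[Q_i(H^j)]=\E[Q_j(H^i)]\le\E[C(H^i)].
\]

\emph{The second expectation strictly favors $i$.} The surprises $\xi_i$ and $\xi_j$ have the same law, so we may evaluate both expectations by putting one Gaussian variable $\xi$ into \eqref{eq:lead}. Then $L^i\ge L^j$, and parts (c) and (b) of Lemma~\ref{lem:gain} give
\[
\Delta_{\U\setminus i}(L^i)\le\Delta_{\U\setminus j}(L^i)\le\Delta_{\U\setminus j}(L^j).
\]
For large $\xi$ we have $L^k=\alpha_k+(1-\omega_{t+1})\xi$, which tends to $+\infty$ with $\xi$. So, for all sufficiently large $\xi$, the last inequality is strict and its right side is negative. This event has positive probability, and thus $\E[\Delta_{\U\setminus i}(L^i)^-]>\E[\Delta_{\U\setminus j}(L^j)^-]$.

By \eqref{eq:split}, $Q_i(H)>Q_j(H)$.\qed

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

By Lemma~\ref{lem:gain}(b), the function $\Delta_{\{t+1,\ldots,N\}}$ has a unique zero $r_t$. Set $\kappa_t^\star:=r_t-\alpha_{t+1}$. Formula \eqref{eq:gain} for this function involves only the quantities listed in (a), which proves (a).

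After ranks $1,\ldots,t$, parts (a) and (b) of Lemma~\ref{lem:gain} show that $C(H_t)-M_t$ is positive, zero, or negative according as $M_t-m_t$ is below, equal to, or above $r_t$. This proves (b).

At such a history, Lemma~\ref{lem:order} makes rank $t+1$ the unique best inspection. With ties resolved in favor of stopping, the action attaining $V$ is therefore the one prescribed in (c). Lemma~\ref{lem:dp} now gives (c).\qed

\end{document}
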